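# The Price of Double Robustness for Design Sensitivity in Weighted Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmenting a weighted estimator with an outcome model makes it doubly robust and can raise its design sensitivity. We ask how much design sensitivity survives when the sensitivity analysis itself must be doubly robust, meaning uniformly valid whenever the weight model or the outcome model is correct. We study the average effect on the treated under the marginal sensitivity model, with atomless covariates and known overlap bounds. The outcome model consists of the mean regression and $k$ further regressions. When both models can be estimated consistently, we find the exact optimal design sensitivity over all tests, in closed form for $k=0$. For continuous outcomes with interval support, it equals a finite sharp design sensitivity at no more than $k$ effect sizes. For homoskedastic Gaussian errors, as the overlap bounds widen, we prove an integral test. A nondecreasing function $A(\Lambda)$ of the sharp design sensitivity can be retained at all large effects by some finite regression model if and only if $\int_1^\infty A(\Lambda)\Lambda^{-2}d\Lambda<\infty$. With $k$ further regressions, the supremum of this integral over models is $ek+O(1)$.

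## 1 Introduction

A weighted observational study can mislead because a confounder was not measured, or because the measured covariates were modeled incorrectly. Sensitivity analysis addresses the first problem and double robustness the second. Huang, Soriano and Pimentel (2023) bring the design sensitivity of Rosenbaum (2004) to weighting. They show that augmentation, the usual route to double robustness, can also increase design sensitivity. Their calculations assume consistent weights. A natural improvement would keep the same design sensitivity while remaining valid when only the outcome model is right.

The strongest existing results are constructive. Dorn and Guo (2023) sharpened the bounds of Zhao, Small and Bhattacharya (2019) for the marginal sensitivity model. Dorn, Guo and Kallus (2025) and Tan (2024) made the sharp bounds doubly robust by modeling the regression of a transformed outcome, and Baitairian et al. (2026) extend this approach to survival data. The transformation changes with the sensitivity parameter. To our knowledge, these and other works do not show that it is necessary, or determine what an outcome model fixed at the design stage can achieve.

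We answer both questions for the average effect on the treated, assuming atomless covariates and an outcome model made of finitely many regressions.

First, we compute the optimal design sensitivity among all doubly robust tests, given overlap bounds and consistently estimable models. The loss can be large. Take Gaussian errors, an effect of two standard deviations, and a true propensity score of $1/2$. The augmented design sensitivity of Huang et al. is $20.9$. If only the mean is modeled and the propensity score is known only to lie in $[0.1,0.9]$, the best doubly robust test has design sensitivity $5.7$.

Second, we prove a converse to the result of Dorn, Guo and Kallus. For continuous outcomes with interval support, a model avoids all loss at a given sensitivity parameter only if it includes their regression, up to linear combinations.

Third, for homoskedastic Gaussian errors and widening overlap bounds, we characterize what a finite model can retain across effect sizes. If $\widetilde\Lambda$ is the sharp design sensitivity, one extra regression retains $\widetilde\Lambda/(\log\widetilde\Lambda)^{1+\epsilon}$ at all large effects. No finite number of regressions retains $\widetilde\Lambda/\log\widetilde\Lambda$.

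Several tools are borrowed. Hiding structure in a fine random partition of the covariates follows Robins and Ritov (1997). Our test extends the check-loss duality of Rockafellar and Uryasev (2000) and Tan (2024). Counting the support points of an extreme solution is classical in moment problems (Karlin and Studden, 1966). The integral in our third result also appears in the calibration of test martingales (Dawid et al., 2011). Yadlowsky et al. (2022) study optimal design sensitivity in Rosenbaum's model, without requiring double robustness.

Section 2 gives the background. Section 3 derives the optimal design sensitivity, and Section 4 examines the choice of outcome model. Section 5 discusses the scope of the results. Proofs are in the supplementary materials.

## 2 Background

### 2.1 Set-Up, Notation, and Assumptions

We observe $n$ independent copies of $O=(X,Z,Y)\sim P$, with covariates $X\in\mathbb R^d$, binary treatment $Z$, and outcome $Y=Y(Z)$. The estimand is the average treatment effect on the treated (ATT). The weight $w(x)$ is the odds of treatment given $X=x$. Let $F_x$ be the law of $Y$ given $X=x$ and $Z=0$, and let $\mu_0(x)$ be its mean. Without unmeasured confounding, the ATT equals
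$$\tau(P):=\mathbb E[Y-\mu_0(X)\mid Z=1].$$

Fix constants $0<m<M<\infty$ and $K<\infty$, and an increasing function $\psi\ge0$ with $\psi(t)/t\to\infty$. Fix also a measurable vector $f(x,y)=(f_0,\dots,f_k)$ with $f_0(x,y)=y$. Its regression among controls is
$$\mu(x):=\int f(x,y)\,dF_x(y).$$

**Assumption 1 (Overlap and Uniform Integrability).** $P$ belongs to the class $\mathcal P$ of laws with $m\le w(X)\le M$ almost surely and $\mathbb E\,\psi\big(|Y|+(1-Z)\|f(X,Y)\|\big)\le K$.

### 2.2 Review: Sharp Bounds in the Marginal Sensitivity Model

Suppose treatment is ignorable given $X$ and an unobserved $U$, and let $w^*$ be the odds of treatment given $(X,U)$. The marginal sensitivity model (Tan, 2006) requires $\Lambda^{-1}\le w^*/w\le\Lambda$. Throughout, put
$$a:=\frac1{\Lambda+1},\qquad \ell_\Lambda(r):=(\Lambda-1)r_++(1-\Lambda^{-1})(-r)_+.$$
For a law $G$ with finite mean and $0<u<1$, the mean of its upper $u$-tail is
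$$C_u(G):=\frac1u\int_{1-u}^1G^{-1}(v)\,dv=\min_q\Big\{q+\frac1u\int(y-q)_+\,dG\Big\}.\tag{1}$$
Define the nonnegative, concave functional
$$D_\Lambda(G):=\min_q\int\ell_\Lambda(y-q)\,dG=(1-\Lambda^{-1})\Big\{C_a(G)-\int y\,dG\Big\}.\tag{2}$$
The minimizers in (2) are the $(1-a)$-quantiles of $G$.

We use the following known result (Dorn and Guo, 2023; Dorn et al., 2025; Tan, 2024). The values of the ATT compatible with $P$ and the model form a closed interval containing $\tau(P)$. Its lower endpoint is $\tau(P)-\xi(\Lambda;P)$, where
$$\xi(\Lambda;P):=\mathbb E[D_\Lambda(F_X)\mid Z=1].$$
The null hypothesis of a nonpositive ATT is therefore
$$H_0(\Lambda):=\{P\in\mathcal P:\tau(P)\le\xi(\Lambda;P)\}.$$

### 2.3 From Doubly Robust Estimators to Doubly Robust Tests

A *weight model* is a class $\mathcal W$ of candidates for $w$. An *outcome model* is a class $\mathcal M$ of candidates for $\mu$. The case $k=0$ is the mean model used for augmentation by Huang et al. Adding $f_1=y^2$ models the variance. Adding $f_1=(y-q(x))_+$ gives the transformed-outcome regression of Dorn et al., with the quantile function $q$ held fixed.

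Tests $\phi_n$ are *doubly robust* at $\Lambda$, with level $\alpha<1$, if
$$\limsup_{n\to\infty}\ \sup\{\mathbb E_P\phi_n: P\in H_0(\Lambda),\ w_P\in\mathcal W\text{ or }\mu_P\in\mathcal M\}\le\alpha .$$
When the outcome model holds, the weights are thus restricted only by overlap. We evaluate power when everything is in the researcher's favor.

**Assumption 2 (Favorable Situation).** The law $P^\circ\in\mathcal P$ has no unmeasured confounding, satisfies both models, and has ATT $\tau>0$. The law of $X$ is atomless, and the inequalities in Assumption 1 are strict.

Write $\xi(\Lambda)=\xi(\Lambda;P^\circ)$. The *sharp design sensitivity* is
$$\widetilde\Lambda:=\sup\{\Lambda\ge1:\xi(\Lambda)\le\tau\}.$$
No valid test can exceed it, since $P^\circ\in H_0(\Lambda)$ for $\Lambda>\widetilde\Lambda$. The next assumption is needed only to construct a test.

**Assumption 3 (Estimable Models).** There is an estimator $\hat w$ with $n^{-1}\sum_i|\hat w(X_i)-w_P(X_i)|\to0$ in probability, uniformly over $P\in\mathcal P$ with $w_P\in\mathcal W$. The same holds for an estimator $\hat\mu$ of $\mu_P$, uniformly over $P\in\mathcal P$ with $\mu_P\in\mathcal M$.

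## 3 Design Sensitivity for Doubly Robust Tests

### 3.1 The Optimal Design Sensitivity

Units with nearly identical covariates may be a mixture of two types, with treatment odds $M$ and $m$. To reproduce the odds $w(x)$, the first type must make up a share
$$\gamma(x):=\frac{w(x)-m}{M-m}$$
of the controls. Both types can obey the outcome model while differing in the other features of their outcomes. The largest bias that such a mixture permits is
$$b_x(\Lambda):=\frac1{w(x)}\sup\Big\{\gamma M\,D_\Lambda(G_1)+(1-\gamma)m\,D_\Lambda(G_0)\Big\}.\tag{3}$$
The supremum is over probability laws satisfying
$$\gamma G_1+(1-\gamma)G_0=F_x,\qquad\int f(x,y)\,dG_1=\mu(x).$$
These constraints imply $\int f\,dG_0=\mu(x)$ as well. Computing everything under $P^\circ$, let
$$\xi_{dr}(\Lambda):=\mathbb E[b_X(\Lambda)\mid Z=1],\qquad\widetilde\Lambda_{dr}:=\sup\{\Lambda\ge1:\xi_{dr}(\Lambda)\le\tau\}.$$
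Taking $G_0=G_1=F_x$ shows that $\xi_{dr}\ge\xi$.

**Theorem 3.1 (Optimal Doubly Robust Design Sensitivity).** Suppose Assumptions 1 and 2 hold.

1. If $\Lambda>\widetilde\Lambda_{dr}$, every sequence of tests satisfies
$$\mathbb E_{P^\circ}\phi_n\le\sup\{\mathbb E_P\phi_n:P\in H_0(\Lambda),\ \mu_P=\mu_{P^\circ}\}+o(1).$$
In particular, a doubly robust test has limiting power at most $\alpha$.
2. Under Assumption 3, for each $\Lambda$ there is a doubly robust test whose power tends to one in every favorable situation with $\Lambda<\widetilde\Lambda_{dr}$.

The first part applies even if the regression $\mu$ is known exactly. It also shows that a test with power tending to one beyond $\widetilde\Lambda_{dr}$ has worst-case size tending to one over the outcome model.

### 3.2 A Closed Form for Mean Models

Let $L_x(u):=\int_{1-u}^1\{F_x^{-1}(v)-\mu_0(x)\}\,dv$. In this notation the sharp bias at $x$ is $(\Lambda-\Lambda^{-1})L_x(a)$.

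**Theorem 3.2 (Design Sensitivity for Mean Models).** If $k=0$, then for any $F_x$ with finite mean,
$$b_x(\Lambda)=\frac{\Lambda-\Lambda^{-1}}{w(x)}\Big[mL_x(a)+(M-m)\min\big\{L_x(\gamma a),\,L_x(1-\gamma+\gamma a)\big\}\Big].$$

The doubly robust bound depends on more extreme quantiles than the sharp bound does. The weaker the upper overlap bound, the further into the tails it reaches.

**Example 3.1 (Gaussian Errors).** Let $Y=g(X)+\tau Z+\sigma\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $(X,Z)$. Let $X$ be atomless, $g(X)$ integrable, and $w(X)$ bounded away from zero and infinity. This is a bounded-weight version of the simulation model of Huang et al.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $I(u)=\varphi(\Phi^{-1}(u))$. Then $\widetilde\Lambda$ solves
$$\tau/\sigma=c(\Lambda):=(\Lambda-\Lambda^{-1})I(a).\tag{4}$$
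This is also the design sensitivity in Corollary A.2 of Huang et al. under augmentation by $g$, because the residual is independent of the weights.

For $k=0$, $w\equiv1$ and $m=1/M$, Theorem 3.2 shows that $\widetilde\Lambda_{dr}$ solves
$$\tau/\sigma=(\Lambda-\Lambda^{-1})\Big[\frac{I(a)}M+\Big(M-\frac1M\Big)I\Big(\frac a{M+1}\Big)\Big].$$

| $\tau/\sigma$ | $\widetilde\Lambda$ | $\widetilde\Lambda_{dr}$, propensity in $[0.1,0.9]$ | $\widetilde\Lambda_{dr}$, propensity in $[0.01,0.99]$ |
|---|---|---|---|
| 1 | 3.7 | 1.9 | 1.5 |
| 2 | 20.9 | 5.7 | 2.9 |

*Table 1. Design sensitivity with a mean model, Gaussian errors, and $w\equiv1$.*

### 3.3 The Variance-Based Sensitivity Model

Huang et al. also study the model $\operatorname{var}(w^*\mid Z=0)\le\operatorname{var}(w\mid Z=0)/(1-R^2)$. Here even complete knowledge of the outcome distribution does not prevent a loss.

**Theorem 3.3 (An Upper Bound for the Variance-Based Model).** In Example 3.1, under Assumptions 1 and 2, suppose that $2m\le w(X)\le M/4$ and
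$$\frac{R^2}{1-R^2}>\frac{\mathbb E[w\mid Z=1]}M\big(e^{9\tau^2/\sigma^2}-1\big).$$
Consider the laws in $\mathcal P$ that have the same distribution of $Y$ given $(X,Z)$ as $P^\circ$ and are compatible with a zero ATT under this model. The power of any test exceeds its worst-case size over these laws by at most $o(1)$.

The doubly robust design sensitivity in this example is therefore $O(1/M)$.

## 4 Modeling Choices that Impact Design Sensitivity

We return to the marginal sensitivity model and ask what further regressions can recover.

### 4.1 Outcome Models that Lose Nothing

**Theorem 4.1 (Necessity of the Transformed Outcome).** Suppose Assumptions 1 and 2 hold, and almost every $F_x$ is atomless with an interval as its support. Fix $\Lambda>1$, and let $q(x)$ be the $(1-a)$-quantile of $F_x$. Then $\xi_{dr}(\Lambda)=\xi(\Lambda)$ if and only if, for almost every $x$,
$$(y-q(x))_+\in\operatorname{span}\{1,f_0(x,y),\dots,f_k(x,y)\}\quad\text{in }L^1(F_x).$$
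Equality holds for at most $k$ values of $\Lambda>1$. Hence, if the law of $(X,Z)$ and the $F_x$ are held fixed, $\widetilde\Lambda_{dr}=\widetilde\Lambda<\infty$ for at most $k$ effect sizes.

Sufficiency is the mechanism found by Dorn et al. (2025). The new part is necessity, which holds however narrow the overlap bounds are.

### 4.2 One Outcome Model for All Effect Sizes

At the design stage, the effect size is unknown and firm overlap bounds may be unavailable. In Example 3.1, define
$$\widetilde\Lambda_\infty:=\inf_{m,M}\widetilde\Lambda_{dr},$$
where the infimum is over bounds with $m<w(X)<M$ almost surely. This is the design sensitivity that can be guaranteed whatever overlap bounds are adopted.

**Example 4.1 (Means and Variances).** In Example 3.1, a mean model has $\widetilde\Lambda_\infty=1$ at every effect size. With $f=(y,y^2)$,
$$\widetilde\Lambda_\infty^{1/2}-\widetilde\Lambda_\infty^{-1/2}=\tau/\sigma,$$
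a form of the moment bound of Scarf (1958). Thus $\widetilde\Lambda_\infty\sim\tau^2/\sigma^2$ for large effects, whereas (4) gives $\log\widetilde\Lambda\sim\tau^2/(2\sigma^2)$.

A different choice of $f_1$ does exponentially better than the variance. For a given $f$, let $A_f(\Lambda)$ be the value of $\widetilde\Lambda_\infty$ at the effect size for which $\widetilde\Lambda=\Lambda$. The functions $f_1,\dots,f_k$ may be arbitrary, provided they are integrable among controls. They may depend on $g$ and $\sigma$, but not on $\tau$.

**Theorem 4.2 (An Integral Test for Design Sensitivity).** Consider Example 3.1.

1. There is an absolute constant $K_0$ such that, for every $k\ge0$,
$$ek\ \le\ \sup_{f_1,\dots,f_k}\int_1^\infty\frac{A_f(\Lambda)}{\Lambda^2}\,d\Lambda\ \le\ ek+K_0,$$
where $e$ is Euler's number.
2. Let $A:[1,\infty)\to[1,\infty)$ be nondecreasing. Some model with finite $k$ satisfies $A_f(\Lambda)\ge A(\Lambda)$ for all large $\Lambda$ if and only if
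$$\int_1^\infty\frac{A(\Lambda)}{\Lambda^2}\,d\Lambda<\infty.$$
When the integral is finite, $k=1$ suffices.

The first part describes a budget. Plot the retained fraction $\widetilde\Lambda_\infty/\widetilde\Lambda$ against $\log\widetilde\Lambda$. Up to an overall additive constant, each regression buys area $e$ under this curve. Retaining a fraction $\rho$ whenever $\widetilde\Lambda\le\Lambda_{\max}$ therefore takes at least $(\rho\log\Lambda_{\max}-K_0)/e$ further regressions.

## 5 Conclusion

For continuous outcomes with interval support, a doubly robust analysis based on a mean model cannot attain a finite sharp design sensitivity. Theorem 3.2 gives the exact loss. With Gaussian errors and widening overlap bounds, finitely many further regressions recover much of it, but cannot recover a fixed fraction at all effect sizes.

The lower bounds concern uniform validity over propensity scores restricted only by overlap. They do not cover smoothness assumptions on the weights, Fisher's sharp null, or infinite-dimensional restrictions such as independence of errors and covariates. Theorem 4.2 is proved only for Gaussian errors, and we have not optimized $K_0$. The test in Theorem 3.1 establishes attainability and is not calibrated for finite samples.

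---

# Supplementary Materials

## A Proofs

### A.1 Preliminary Lemmas

We often use the identity $\mathbb E[Z\zeta(X)]=\mathbb E[(1-Z)w(X)\zeta(X)]$. Concavity of $D_\Lambda$ gives $b_x\le(M/m)D_\Lambda(F_x)$, so $\xi_{dr}$ is finite. For $1<\Lambda<\Lambda'$,
$$\frac{1-1/\Lambda'}{1-1/\Lambda}\,\ell_\Lambda\le\ell_{\Lambda'}\le\frac{\Lambda'-1}{\Lambda-1}\,\ell_\Lambda .$$
Hence $\xi$ and $\xi_{dr}$ are continuous, vanish at $1$, and are strictly increasing unless identically zero. In particular, $\xi_{dr}(\Lambda)<\tau$ below $\widetilde\Lambda_{dr}$ and $\xi_{dr}(\Lambda)>\tau$ above it.

Let $\Theta$ be the set of bounded measurable functions $\theta(x)=(q_0,q_1,\beta_0,\beta_1,\kappa)(x)$, with $q_s,\kappa\in\mathbb R$ and $\beta_s\in\mathbb R^{k+1}$. Define
$$h_s:=\ell_\Lambda(y-q_s)-\beta_s^\top\{f(x,y)-\mu(x)\}-\kappa,\qquad\Psi_\theta:=\max\{Mh_1,\,mh_0\}.$$
With $\mu=\mu_P$, put $\Delta_P(\theta):=\mathbb E_P[Z\kappa(X)+(1-Z)\Psi_\theta]$.

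**Lemma A.1 (Duality).**

1. For all $P\in\mathcal P$ and $\theta\in\Theta$, we have $P(Z=1)\,\xi(\Lambda;P)\le\Delta_P(\theta)$.
2. Under $P^\circ$, the function $b_x$ is measurable and $\inf_\theta\Delta_{P^\circ}(\theta)=P^\circ(Z=1)\,\xi_{dr}(\Lambda)$. For almost every $x$, the supremum in (3) is attained by laws that depend measurably on $x$.

**Proof.** For the first part, $D_\Lambda(F_x)-\kappa\le\int h_s\,dF_x$ for $s=0,1$. Since $m\le w\le M$,
$$w\{D_\Lambda(F_x)-\kappa\}\le\max_{o\in\{m,M\}}o\{D_\Lambda(F_x)-\kappa\}\le\int\Psi_\theta\,dF_x.$$
Multiply by $1-Z$ and take expectations.

For the second part, let $\rho(x,y)$ range over measurable functions with values in $[0,1]$. These form a convex, weak\* compact subset of $L^\infty$ of the control distribution. Set
$$\mathcal L(\rho,\theta):=\mathbb E\big[(1-Z)\{w\kappa+\rho Mh_1+(1-\rho)mh_0\}\big].$$
This is affine and weak\* continuous in $\rho$, and convex in $\theta$. Under these conditions, the minimax theorem of Fan (1953) gives
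$$V:=\max_\rho\inf_\theta\mathcal L=\inf_\theta\max_\rho\mathcal L=\inf_\theta\Delta_{P^\circ}(\theta).$$

The infimum over $\kappa,\beta_0,\beta_1$ is $-\infty$ unless, for almost every $x$,
$$\int\rho\,dF_x=\gamma,\qquad\int\rho(f-\mu)\,dF_x=0.$$
These equations say exactly that $G_1=\rho F_x/\gamma$ and $G_0=(1-\rho)F_x/(1-\gamma)$ are feasible in (3). For such $\rho$, the infimum over $q_0,q_1$ is
$$\mathbb E\big[(1-Z)\{\gamma MD_\Lambda(G_1)+(1-\gamma)mD_\Lambda(G_0)\}\big].$$
To see this, clip the conditional quantiles to $[-J,J]$ and let $J\to\infty$. By convexity, the conditional losses are dominated by their values at $q_s=0$.

The same argument with $X$ fixed at $x$ gives $wb_x=\inf_\theta\{w\kappa+\int\Psi_\theta\,dF_x\}$. By continuity this infimum may be taken over rational vectors, so $b_x$ is measurable. The primal and dual expressions for $V$ now give
$$V\le\mathbb E[(1-Z)wb_X]\le V.$$
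This proves the formula, and it forces the maximizing $\rho$ to be optimal at almost every $x$. $\square$

For the next lemma, let $o_0(x)<w(x)<o_1(x)$ be measurable odds in $[m,M]$, and put $\gamma=(w-o_0)/(o_1-o_0)$. Let $G_0,G_1$ be measurable families of laws with $\gamma G_1+(1-\gamma)G_0=F_x$.

Given a labeling $s:\mathbb R^d\to\{0,1\}$, define $P_s$ as follows. The law of $X$ and the conditional law of treated outcomes are those of $P^\circ$. At $x$, the odds are $o_{s(x)}$ and the control outcomes have law $G_{s(x)}$.

**Lemma A.2 (Indistinguishable Mixtures).** There are random labelings $s_n$ with the following properties.

1. The average of $P_{s_n}^{\otimes n}$ is within $1/n$ of $(P^\circ)^{\otimes n}$ in total variation.
2. If the right side below is absolutely integrable term by term, then, in probability,
$$\mathbb E_{P_{s_n}}[(1-Z)\zeta(X,s_n(X))]\to\mathbb E_{P^\circ}\big[(1-Z)\{\gamma\zeta(X,1)+(1-\gamma)\zeta(X,0)\}\big].$$
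In particular, $\mathbb E_{P_{s_n}}h(O)\to\mathbb E_{P^\circ}h(O)$ for every $P^\circ$-integrable $h$.

**Proof.** Let $p(x)=\gamma(1+o_1)/(1+w)$, so that $1-p(x)=(1-\gamma)(1+o_0)/(1+w)$. Mix the two conditional laws of $(Z,Y)$ with probabilities $p$ and $1-p$. The control part of the mixture is $F_x/(1+w)$, and the treated part has mass $w/(1+w)$. The mixture is therefore the conditional law under $P^\circ$.

Since $X$ is atomless, we can divide $\mathbb R^d$ into $n^3$ cells of equal probability. Give cell $j$ an independent uniform variable $V_j$, and set $s_n(x)=\mathbf 1\{V_j\le p(x)\}$ on that cell. With probability at least $1-1/n$, the sampled covariates occupy distinct cells. Given such covariates, their labels are independent Bernoulli variables with means $p(X_i)$. This proves the first part.

For the second part, the left side is the integral over $X$ of $\zeta(X,s_n(X))/(1+o_{s_n(X)}(X))$. Its mean is the stated limit. It is a sum of independent contributions from the cells, so for bounded $\zeta$ its variance is at most $\|\zeta\|_\infty^2/n^3$. For general $\zeta$, the expected truncation error tends to zero uniformly in $n$.

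The last assertion follows by taking
$$\zeta(x,s)=\int h(x,0,y)\,dG_s+o_s\,\mathbb E_{P^\circ}[h\mid X=x,Z=1].\qquad\square$$

### A.2 Theorem 3.1 (Optimal Doubly Robust Design Sensitivity)

**Proof.** *Part 1.* Apply Lemma A.2 with $o_0=m$, $o_1=M$, and the optimal laws from Lemma A.1. Every $P_{s_n}$ satisfies the overlap bounds and has regression $\mu_{P^\circ}$. It satisfies the moment bound with probability tending to one, because that bound is strict under $P^\circ$.

Taking $h=Z$ and $h=Z\{Y-\mu_0(X)\}$ gives $\tau(P_{s_n})\to\tau$. Taking $\zeta(x,s)=o_sD_\Lambda(G_s)$ gives
$$\xi(\Lambda;P_{s_n})\to\xi_{dr}(\Lambda)>\tau.$$
Thus $P_{s_n}\in H_0(\Lambda)$ with probability tending to one. The first part of Lemma A.2 completes the argument.

*Part 2.* Define two scores:
$$S_\theta(O;\mu):=Z\{Y-\mu_0(X)-\kappa(X)\}-(1-Z)\Psi_\theta,$$
$$S'_\theta(O;w):=ZY-(1-Z)w(X)\{Y+\ell_\Lambda(Y-q_1(X))\}.$$
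If $P\in H_0(\Lambda)$, both have nonpositive means at the true $\mu_P$ and $w_P$. This follows from Lemma A.1 for $S$ and from (2) for $S'$. Under $P^\circ$, the suprema of their means over $\Theta$ are
$$P^\circ(Z=1)\{\tau-\xi_{dr}(\Lambda)\}\quad\text{and}\quad P^\circ(Z=1)\{\tau-\xi(\Lambda)\}.\tag{5}$$

Enumerate as $\theta_1,\theta_2,\dots$ the rational-valued step functions built from finitely many rational boxes. Clip $\hat w$ to $[m,M]$. Let $\bar S_j$ and $\bar S'_j$ be the sample means of $S_{\theta_j}(O;\hat\mu)$ and $S'_{\theta_j}(O;\hat w)$.

For fixed $j$, both true scores are uniformly integrable over $\mathcal P$. Here we use Assumption 1 and the bound
$$\|\mu_P(X)\|\le(1+M)\,\mathbb E_P[(1-Z)\|f\|\mid X].$$
They therefore obey a weak law of large numbers uniformly in $P$.

The first score is Lipschitz in $\mu(X)$. The plug-in error in the second is at most a constant times $|\hat w-w|(1+|Y|)$, with $|\hat w-w|\le M$. By Assumption 3 and truncation of $Y$, it follows that $\bar S_j$ is uniformly consistent for its target mean over the outcome model, and $\bar S'_j$ over the weight model.

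We can thus choose $J_n\to\infty$ so slowly that, uniformly over each model, the first $J_n$ corresponding errors are all below $1/J_n$ with probability tending to one. Reject when
$$\max_{j\le J_n}\bar S_j>1/J_n\quad\text{and}\quad\max_{j\le J_n}\bar S'_j>1/J_n.$$
If either model is correct, the null rejection probability tends to zero uniformly.

If $\Lambda<\widetilde\Lambda_{dr}$, both quantities in (5) are positive. Every $\theta\in\Theta$ is an almost-everywhere limit of uniformly bounded members of our list. By dominated convergence, each score has a positive mean at some fixed index. The power therefore tends to one. $\square$

### A.3 Theorem 3.2 (Design Sensitivity for Mean Models)

**Proof.** Suppress $x$ and center $F$ at zero. Write $L_G$ for the analogue of $L$ under $G$, and put
$$L^*:=\min\{L(\gamma a),L(1-\gamma+\gamma a)\}.$$
The expression maximized in (3), divided by $\Lambda-\Lambda^{-1}$, is
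$$m\{\gamma L_{G_1}(a)+(1-\gamma)L_{G_0}(a)\}+(M-m)\gamma L_{G_1}(a).$$
By concavity of $D_\Lambda$, the term in braces is at most $L(a)$.

Now $L(u)$ is the largest integral of $y$ against a submeasure of $F$ with mass $u$. The upper $a$-tail of $G_1$, multiplied by $\gamma$, is a submeasure of mass $\gamma a$ with integral $\gamma L_{G_1}(a)$. Adding $(1-\gamma)G_0$ gives a submeasure of mass $1-\gamma+\gamma a$ with the same integral, since $G_0$ has mean zero. Hence $\gamma L_{G_1}(a)\le L^*$, which proves the upper bound.

For attainment, note that $L$ is concave with $L(0)=L(1)=0$, so $L^*\ge\gamma L(a)$. Define $\rho:(0,1)\to[0,1]$ in two pieces.

- On $(1-a,1)$, take a convex combination of the constant $\gamma$ and the indicator of $(1-\gamma a,1)$. Both have mass $\gamma a$. Their integrals against $F^{-1}$ are $\gamma L(a)$ and $L(\gamma a)$, so some combination has integral $L^*$.
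- On $(0,1-a)$, combine $\gamma$ and the indicator of $(0,\gamma(1-a))$. Both have mass $\gamma(1-a)$. Their integrals against $F^{-1}$ are $-\gamma L(a)$ and $-L(1-\gamma+\gamma a)$, so some combination has integral $-L^*$.

Let $G_1$ and $G_0$ be the images under $F^{-1}$ of the densities $\rho/\gamma$ and $(1-\rho)/(1-\gamma)$. They have mean zero and mix to $F$. The upper $a$-tail of each comes from $(1-a,1)$. Therefore $\gamma L_{G_1}(a)=L^*$ and $(1-\gamma)L_{G_0}(a)=L(a)-L^*$, as required. $\square$

### A.4 Theorem 3.3 (An Upper Bound for the Variance-Based Model)

**Proof.** Apply Lemma A.2 with $o_0=w/2$, $o_1=M$, and $G_0=G_1=F_x$. Then $w/(2M)\le\gamma\le1/7$. Let $w_n$ denote the odds under $P_{s_n}$, and put $\bar w=\mathbb E_{P^\circ}[w\mid Z=0]\le M/4$. The lemma gives
$$\operatorname{var}(w_n\mid Z=0)\ge M\bar w/2-\bar w^2-o_P(1)\ge M\bar w/4-o_P(1).$$
The fraction $r_n$ of treated units with label $0$ converges to a limit of at least $3/7$. Thus $\delta:=\tau/r_n\le3\tau$ with probability tending to one.

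Complete $P_{s_n}$ to a causal model. Among treated units, let $Y(0)$ have conditional law $N(g+\delta,\sigma^2)$ on label $0$ and $N(g,\sigma^2)$ on label $1$. Let $Y(1)\sim N(g+\tau,\sigma^2)$ be independent of $(Y(0),Z)$ given $X$, and take $U=Y(0)$. Ignorability holds given $(X,U)$, and the ATT is zero.

On label $1$, $w^*=w_n$. On label $0$, $w^*/w_n$ is a Gaussian likelihood ratio, with conditional mean $1$ and variance $e^{\delta^2/\sigma^2}-1$ among controls. Therefore
$$\frac{\operatorname{var}(w^*\mid Z=0)}{\operatorname{var}(w_n\mid Z=0)}-1\le\frac{\mathbb E_{P^\circ}[w^2\mid Z=0]}{M\bar w}\big(e^{9\tau^2/\sigma^2}-1\big)+o_P(1).$$
Since $\mathbb E[w^2\mid Z=0]/\bar w=\mathbb E[w\mid Z=1]$, the variance-based model holds with probability tending to one. So does Assumption 1, by Lemma A.2. The first part of that lemma finishes the proof. $\square$

### A.5 Theorem 4.1 (Necessity of the Transformed Outcome)

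**Proof.** Since $b_x\ge D_\Lambda(F_x)$, their averages agree if and only if they agree almost everywhere. Fix $x$. The identity
$$\ell_\Lambda(r)=(\Lambda-\Lambda^{-1})r_+-(1-\Lambda^{-1})r$$
shows that $(y-q)_+$ lies in the stated span exactly when $\ell_\Lambda(y-q)$ does.

Suppose it does. Each feasible $G_s$ is absolutely continuous with respect to $F$ and has the same $f$-moments. Hence
$$D_\Lambda(G_s)\le\int\ell_\Lambda(y-q)\,dG_s=D_\Lambda(F),$$
and $b_x=D_\Lambda(F)$.

Suppose it does not. By the Hahn–Banach theorem there is a bounded $v$ with
$$\int v\,dF=0,\qquad\int vf\,dF=0,\qquad\delta:=\int v\,\ell_\Lambda(y-q)\,dF>0.$$
For small $t$ of either sign, $(1+tv)F$ is a probability law. Its $(1-a)$-quantile $q_t$ tends to the unique quantile $q$ as $t\to0$. Thus
$$D_\Lambda((1+tv)F)\ge D_\Lambda(F)+t\int v\,\ell_\Lambda(y-q_t)\,dF=D_\Lambda(F)+t\delta+o(t).$$
The feasible pair $G_1=\{1+t(1-\gamma)v\}F$ and $G_0=(1-t\gamma v)F$ then gives
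$$wb_x\ge wD_\Lambda(F)+t\gamma(1-\gamma)(M-m)\delta+o(t).$$
For small $t>0$, this shows that $b_x>D_\Lambda(F)$.

Distinct values of $\Lambda$ give distinct quantiles in the interior of the support. The corresponding functions $(y-q)_+$, together with $1$ and $y$, are linearly independent in $L^1(F)$. The span has dimension at most $k+2$, so it contains at most $k$ of them. Finally, continuity shows that $\widetilde\Lambda_{dr}=\widetilde\Lambda<\infty$ implies $\widetilde\Lambda>1$ and $\xi_{dr}(\widetilde\Lambda)=\xi(\widetilde\Lambda)=\tau$. $\square$

### A.6 Example 4.1 (Means and Variances)

Standardize the outcome at each $x$, so that $g=0$, $\sigma=1$, and $F_x=N(0,1)$. Let $\mathcal G_x$ consist of the laws that have a bounded density with respect to $F_x$ and satisfy $\int f\,dG=\mu(x)$.

Both laws in (3) belong to $\mathcal G_x$, so $b_x\le\sup_{\mathcal G_x}D_\Lambda$. As $m\to0$ and $M\to\infty$, we have $\gamma\to0$ and $\gamma M/w\to1$. Any fixed $G\in\mathcal G_x$ is then eventually a feasible $G_1$. Hence $b_x\to\sup_{\mathcal G_x}D_\Lambda$, and this limit is measurable.

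For $s\ge2$, put
$$T_x(s):=\sup_{G\in\mathcal G_x}C_{1/s}(G)\in[0,\infty],\qquad T(s):=\mathbb E[T_X(s)\mid Z=1].$$
For every $f$ and every $\lambda>1$, Fatou's lemma gives
$$\xi_\infty(\lambda):=\sup_{m,M}\xi_{dr}(\lambda)=(1-\lambda^{-1})T(\lambda+1).\tag{6}$$
With $\xi_\infty(1)=0$, it follows that $\widetilde\Lambda_\infty=\sup\{\lambda\ge1:\xi_\infty(\lambda)\le\tau\}$.

For a mean model, $\mathcal G_x$ contains every centered uniform law, so $T=\infty$.

For $f=(y,y^2)$, the Cauchy–Schwarz inequality gives $C_u(G)\le\sqrt{(1-u)/u}$. Equality holds for the standardized two-point law with upper mass $u$. Adding a small uniform noise and restandardizing gives members of $\mathcal G_x$ that approach equality. Thus $\xi_\infty(\lambda)=\lambda^{1/2}-\lambda^{-1/2}$.

### A.7 Theorem 4.2 (An Integral Test for Design Sensitivity)

We keep the standardization of Appendix A.6. Write $\bar\Phi=1-\Phi$, $C(u)=C_u(N(0,1))$, and $\pi(z)=\mathbb E(\varepsilon-z)_+$.

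**Lemma A.3 (A Budget for Tail Means).** For almost every $x$,
$$\sum_{j\ge2}\bar\Phi(T_x(j))\le k+2.$$

**Proof.** Fix $J$ and let $r(y)=\#\{2\le j\le J:T_x(j)<y\}$. Let $E_i=\{r=i\}$, keeping only those sets with positive normal probability.

Consider the mixtures $G=\sum_i\eta_iF_x(\cdot\mid E_i)$ that belong to $\mathcal G_x$. Their weights form a compact polytope defined by $\eta\ge0$ and $k+2$ linear equations: one for total mass and $k+1$ for $f$. The polytope contains the weights of $F_x$ itself. The linear function $\int r\,dG$ is maximized at a vertex, and a vertex has at most $k+2$ nonzero coordinates.

For $i\ge1$, every point of $E_i$ exceeds $T_x(i+1)$, because $T_x$ is nondecreasing. If $\eta_i\ge1/(i+1)$, then $C_{1/(i+1)}(G)>T_x(i+1)$, contrary to the definition of $T_x$. Hence $i\eta_i<1$ for every $i$. At the maximizing vertex,
$$\sum_{j=2}^J\bar\Phi(T_x(j))=\int r\,dF_x\le\sum_ii\eta_i\le k+2.$$
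Let $J\to\infty$. $\square$

**Proof of Theorem 4.2.** The function $c$ in (4) is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Define the nondecreasing function
$$B(\lambda):=c^{-1}(\xi_\infty(\lambda))\in[\lambda,\infty].$$
Then $A_f(\Lambda)=\sup\{\lambda:B(\lambda)\le\Lambda\}$, and Fubini's theorem gives
$$\int_1^\infty\frac{A_f(\Lambda)}{\Lambda^2}\,d\Lambda=1+\int_1^\infty\frac{d\lambda}{B(\lambda)}.\tag{7}$$

When $\lambda>1$ and $B=B(\lambda)$ is finite, put $u=1/(B+1)$ and $t=C(u)$. Equation (6) reads $(1-B^{-1})t=(1-\lambda^{-1})T(\lambda+1)$. Since $B\ge\lambda$,
$$0\le t\le T(\lambda+1)\le t+\frac t{\lambda-1}.\tag{8}$$

*Upper bound in part 1.* A real random variable with a log-concave density exceeds its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). Applied to the upper $u$-tail of the normal law, this gives
$$\bar\Phi(t)\le u\le e\,\bar\Phi(t).$$
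There is an absolute constant $K_1$ with $t\varphi(t)\le K_1\bar\Phi(t)^{1/2}$ for all $t\ge0$. Since $u\le1/\lambda$, equation (8) yields
$$\bar\Phi(t)\le\bar\Phi(T(\lambda+1))+\frac{t\varphi(t)}{\lambda-1}\le\bar\Phi(T(\lambda+1))+\frac{K_1}{(\lambda-1)\sqrt\lambda}.$$
Also $1/B\le u+\lambda^{-2}$. Therefore
$$\frac1{B(\lambda)}\le e\,\bar\Phi(T(\lambda+1))+\frac{eK_1}{(\lambda-1)\sqrt\lambda}+\frac1{\lambda^2}.$$
This inequality is trivial when $B=\infty$.

The last two terms are integrable on $[2,\infty)$, and $1/B\le1$ on $[1,2]$. Since $\bar\Phi$ is convex on $[0,\infty)$, Jensen's inequality and Lemma A.3 give
$$\int_2^\infty\bar\Phi(T(\lambda+1))\,d\lambda\le\sum_{j\ge3}\bar\Phi(T(j))\le\mathbb E\Big[\sum_{j\ge3}\bar\Phi(T_X(j))\,\Big|\,Z=1\Big]\le k+2.$$
Substitution in (7) proves the upper bound.

*Lower bound in part 1.* Take $f_i=(y-z_i)_+$ for $i=1,\dots,k$. By (1), $T(s)\le z+s\pi(z)$ for each knot $z=z_i$. Since $C$ is decreasing, (8) gives
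$$1/B(\lambda)\ge u\ge C^{-1}\big(z+(\lambda+1)\pi(z)\big).$$
As $z\to\infty$, the expansion of Mills' ratio gives
$$\frac{\pi(z)}{\bar\Phi(z)}\sim\frac1z,\qquad C(\bar\Phi(z))=z+\frac{1+o(1)}z,\qquad\frac{\bar\Phi(z+v/z)}{\bar\Phi(z)}\to e^{-v},$$
the last uniformly for bounded $v$.

Substitute $\lambda+1=v/\bar\Phi(z)$, with $v\in[\delta,1/\delta]$ for a fixed $\delta\in(0,1)$. The lower bound on $1/B$ becomes $\bar\Phi(z)\{e^{1-v}+o(1)\}$, uniformly in $v$. This range of $\lambda$ thus contributes at least
$$e\big(e^{-\delta}-e^{-1/\delta}\big)-o(1)$$
to (7). Choose $k$ large knots, far enough apart that their ranges are disjoint. Letting the knots grow and then $\delta\to0$ proves the lower bound.

*Part 2.* Necessity follows from part 1. For sufficiency, let
$$\lambda_j=A(2^{j+1}),\qquad\omega_j=\frac{\lambda_j+1}{2^j+1},\qquad z_j=\bar\Phi^{-1}\Big(\frac1{2^j+1}\Big).$$
Monotonicity of $A$ and the integral condition imply $\sum_j\omega_j<\infty$. Choose $j_0$ with $\sum_{j\ge j_0}\omega_j\le1$, and set
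$$f_1(y):=\sum_{j\ge j_0}\omega_j\frac{(y-z_j)_+}{\pi(z_j)}.$$
The sum is finite at each $y$, and its normal expectation is at most one.

For $j\ge j_0$, every $G\in\mathcal G_x$ therefore satisfies $\int(y-z_j)_+\,dG\le\pi(z_j)/\omega_j$. By (1),
$$T(\lambda_j+1)\le z_j+(2^j+1)\pi(z_j)=C\Big(\frac1{2^j+1}\Big).$$
Since $\omega_j\le1$, we have $\lambda_j\le2^j$, and so $\xi_\infty(\lambda_j)\le c(2^j)$. For $2^j\le\Lambda<2^{j+1}$, it follows that $A_f(\Lambda)\ge\lambda_j\ge A(\Lambda)$. $\square$
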